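# A Saddle-Point Dynamical System for Robust Learning without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust training can be made cheaper by evolving the model and the perturbation together, instead of computing a new attack for every model update. Esfandiari et al. gave an asymptotic convergence theorem for one such system, assuming that the loss is convex in the model and strictly concave in the perturbation. We weaken these assumptions to those of Sion's minimax theorem: quasiconvexity in the model and quasiconcavity in the perturbation. For Lipschitz losses we construct a switching system whose outputs converge to a single saddle point. It needs no strictness, no condition on a multiplier and no projection onto the uncertainty set. It reaches duality gap $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ first-order calls, which is optimal up to logarithms. The best bound we know for this class is $O(\varepsilon^{-4})$. In dimensions $n$ and $m$, a variant needs $\tilde O(n+m)$ calls in place of $\tilde O(nm)$. If the loss is convex in the model but only the $N$ individual losses are quasiconcave, a stochastic variant needs $\tilde O(\sqrt N\varepsilon^{-3})$ single-example calls.

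## 1. Introduction

Small, deliberately chosen changes to an input can alter the prediction of a trained model. The standard defense is to train against the worst such change, which is a min-max problem [2]. Its usual implementation is nested: an attack is computed before every model update, so the costs of minimizing and maximizing multiply.

Esfandiari, Balu, Ebrahimi, Vaidya, Elia and Sarkar [1] avoid nesting with their stochastic saddle-point dynamical system (SSDS). Their main theorem states that the expected iterates converge to the robust solution and its worst-case perturbation. It assumes convexity in the model, strict concavity in the perturbation and a positive optimal multiplier $\lambda^\star$. Its proof also uses a strictly convex objective and a saddle point common to all samples. It gives no rate.

Later work supplies optimal rates for convex-concave problems, but concavity is restrictive. Even for a linear classifier, the logistic and hinge losses are not concave in the perturbation. They are, however, *quasiconcave*: their superlevel sets are convex. The same holds for ratios such as a conditional risk under uncertain sample weights.

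Sion's theorem [3] guarantees a saddle point for quasiconvex-quasiconcave losses. The usual proofs for simultaneous methods do not extend to them, because those proofs average inequalities over time and averaging destroys quasiconcavity. We show that the two costs can nevertheless be made to add.

**Contributions:** (i) We prove convergence to a single saddle point for Lipschitz quasiconvex-quasiconcave losses, at a rate that is optimal up to logarithms (Theorem 1). (ii) We treat a general robust constraint, active or not, without assuming that a multiplier exists (Corollary 2). (iii) We determine the deterministic complexity of this class in all dimensions, up to logarithms (Theorem 3). (iv) For a fixed number of individually quasiconcave losses, we lower the exponent of $1/\varepsilon$ from four to three (Theorem 4). These results concern new update rules, not the SSDS iteration itself.

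## 2. Related Work

We discuss (1) adversarial training and (2) robust optimization, and then identify the tools we borrow.

**Adversarial Attack and Defense:** Madry et al. [2] use nested attacks, while free adversarial training [4] and SSDS [1] carry perturbations between updates. Wang et al. [5] prove approximate stationarity under local strong concavity. Kim and Seo [6] prove it under a weak Minty condition. Our assumptions imply neither condition: both fail for $wu^3$ at its saddle point.

**Robust Optimization:** Averaged subgradient methods solve Lipschitz convex-concave problems in $O(\varepsilon^{-2})$ steps [7]. Comparable bounds hold for robust constraints [8, 9, 10] and for sums with one dual block per term [11]. Recent work treats semi-infinite variational inequalities [12], functional constraints [13] and projection-free methods [14]. These guarantees use concavity. Cutting-set methods [15] avoid it by assuming an oracle for the worst case.

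For a single quasiconvex function, normalized subgradient steps attain the convex rate [16, 17]. Nesting two such methods solves a quasiconvex-quasiconcave problem in $O(\varepsilon^{-4})$ calls. The closest work on this class is that of Hu, Yang and Yu [18], who study subgradient methods for its saddle points. We know of no earlier bound on the duality gap that improves on nesting.

Switching between two kinds of step goes back to Polyak [19]. Our descent step is Haugazeau's [20], also used in level methods [21], with one extra halfspace. Replacing projections by separation steps follows Garber and Kretzu [22]. The new ingredient is to use Sion's theorem on short pieces of the trajectory in order to localize a solution.

## 3. Problem Formulation

Let $\ell_i(w,u^i)=L(I^i+u^i,y^i,w)$ be the loss of model $w$ on the $i$th perturbed example. The robust learning problem is

$$\min_{w\in\mathcal W}F(w),\qquad F(w)=\frac1N\sum_{i=1}^N\max_{u^i\in\mathcal U^i}\ell_i(w,u^i).\tag{1}$$

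Stacking the perturbations makes this a case of

$$\min_{w\in\mathcal W}\ \max_{u\in\mathcal U}\ \ell(w,u).\tag{2}$$

Norms are Euclidean, and $\mathbb B(z,\rho)$ is a closed ball. The sets $\mathcal W\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact and convex, and

$$\mathbb B(0,R/\kappa)\subset\mathcal W\subset\mathbb B(0,R),\qquad \mathbb B(0,r/\kappa)\subset\mathcal U\subset\mathbb B(0,r)\tag{3}$$

for known $R,r>0$ and $\kappa\ge1$. This covers all $\ell_p$ budgets, $1\le p\le\infty$. For an unconstrained model, take $\mathcal W$ to be a ball containing a solution. Such a ball is also assumed known in the proof in [1].

A **constraint call** at $x$ either confirms that $x$ belongs to the set, or returns a unit vector $\nu$ with $\langle\nu,x-y\rangle\ge0$ for all $y$ in the set. For a set given by convex inequalities $h^i\le0$, a normalized subgradient of a violated $h^i$ serves as $\nu$. If $x\notin\mathcal W$, then

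$$\langle\nu,\,x-(1-s/R)y\rangle\ge s/\kappa\qquad(y\in\mathcal W,\ 0\le s\le R),\tag{4}$$

because $(1-s/R)y+(s/\kappa)\nu\in\mathcal W$. The same holds for $\mathcal U$, with $r$ in place of $R$.

A **loss call** at $(w,u)\in\mathcal W\times\mathcal U$ returns $\ell(w,u)$ and unit vectors $d,e$ such that, for all $w'\in\mathcal W$ and $u'\in\mathcal U$,

$$\begin{aligned}\ell(w',u)<\ell(w,u)&\ \Rightarrow\ \ell(w,u)-\ell(w',u)\le G_w\langle d,w-w'\rangle,\\ \ell(w,u')>\ell(w,u)&\ \Rightarrow\ \ell(w,u')-\ell(w,u)\le G_u\langle e,u'-u\rangle.\end{aligned}\tag{5}$$

Here $G_w,G_u>0$ are known constants.

**Remark 1.** This is the usual oracle of quasiconvex optimization [16, 17, 23]. For a convex function with subgradients bounded by $G_w$, a normalized subgradient satisfies (5). At a minimizer any unit vector does.

More generally, let $\ell(\cdot,u)$ be continuous and quasiconvex on $\mathbb R^n$, and $G_w$-Lipschitz on $\mathbb B(0,3R)$. The set $S=\{\ell(\cdot,u)<\ell(w,u)\}$ is open and convex. Choose a unit $d$ with $\langle d,w-y\rangle\ge0$ on $S$, such as the normalized gradient when it exists and is nonzero. For $w'\in S\cap\mathcal W$, put $s=\langle d,w-w'\rangle$. The point $w'+sd$ lies on the separating hyperplane, hence outside $S$. Thus $\ell(w,u)\le\ell(w',u)+G_ws$, which is (5).

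One loss call for (1) is one pass over the data. So is one iteration of the system analyzed in [1], which updates all $N$ perturbations.

We use **Sion's theorem** [3] in the following form. If $P,Q$ are nonempty compact convex sets and $\ell$ is continuous, quasiconvex on $P$ and quasiconcave on $Q$, then $\min_P\max_Q\ell=\max_Q\min_P\ell$.

Finally, put

$$\phi(w)=\max_{u\in\mathcal U}\ell(w,u),\quad \chi(u)=\min_{w\in\mathcal W}\ell(w,u),\quad A=2+\frac{G_wR}{\varepsilon},\quad B=2+\frac{G_ur}{\varepsilon}.$$

Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides logarithms.

## 4. Switching Saddle-Point Dynamical System Algorithm

We first give the system and its convergence theorem, followed by a cutting-plane and a stochastic implementation.

### 4.1 Algorithm Formulation

The system runs in rounds. $\mathrm{Round}(z,\rho,c,\delta)$ takes a center $z\in\mathcal W$, a radius $0<\rho\le R$, a level $c$ and a tolerance $\delta>0$. Set

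$$\alpha=\min\{\delta/G_w,\rho\},\qquad\beta=\min\{\delta/G_u,r\},\qquad T=\lfloor4r^2/\beta^2\rfloor+1.$$

Start from $w=z$ and any $u\in\mathcal U$. Repeatedly apply the first rule whose condition holds:

$$\begin{array}{lll}
w\notin\mathcal W:& w\leftarrow\mathcal D(\nu,\alpha/\kappa)&\text{(descent)},\\
u\notin\mathcal U:& u\leftarrow u-(\beta/\kappa)\nu&\text{(repair)},\\
\ell(w,u)>c+2\delta:& w\leftarrow\mathcal D(d,\alpha)&\text{(descent)},\\
\ell(w,u)\le c+2\delta:& u\leftarrow u+\beta e&\text{(ascent)}.
\end{array}\tag{6}$$

The $j$th *period* ends with ascent step number $jT$. Let $w^{(j)}$ be the model at that moment, and let $w^{(0)}=z$. Write $H(x)=\{y:\langle x-z,y-x\rangle\ge0\}$. During period $j$, the point $\mathcal D(d,s)$ is the point nearest to $z$ in

$$H(w^{(j-1)})\cap H(w)\cap\{y:\langle d,w-y\rangle\ge s\}.\tag{7}$$

There are only three halfspaces, so this takes $O(n)$ operations.

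The round *fails* if (7) is empty or a descent step gives $\|w-z\|>2\rho$. It *succeeds* when 16 periods are complete. It then returns $z^+=w^{(j-1)}\in\mathcal W$, where $j$ minimizes $\|w^{(j)}-z\|^2-\|w^{(j-1)}-z\|^2$.

> **Algorithm 1** (accuracy $\varepsilon$)
>
> 1. *Find the value.* Set $\underline c=\ell(0,0)-G_wR$ and $\overline c=\ell(0,0)+G_ur$. While $\Delta=\overline c-\underline c>\varepsilon/4$, run $\mathrm{Round}(0,R,\underline c+\Delta/3,\Delta/12)$. On success decrease $\overline c$ by $\Delta/3$. On failure increase $\underline c$ by $\Delta/3$.
> 2. *Bound the norm.* Run $\mathrm{Round}(0,R,\overline c,\varepsilon/16)$ and let $R'=\|w^{(16)}\|$. If $R'=0$, return $0$. Otherwise use $\mathcal W'=\mathcal W\cap\mathbb B(0,R')$ and $R'$ in place of $\mathcal W$ and $R$ in the remaining rounds.
> 3. *Localize.* Set $J=\lceil\log_2(4A)\rceil$, $z_0=0$ and $c_0=\overline c+\varepsilon/4$. For $j=0,\dots,J-1$, set
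> $$\delta_j=\tfrac{\varepsilon}{80}\big(2^{-j/2}+J^{-1}\big),\quad z_{j+1}=\mathrm{Round}(z_j,2^{-j}R',c_j,\delta_j),\quad c_{j+1}=c_j+4\delta_j.$$
> Return $\hat w=z_J$.

**Assumption 1.** On $\mathcal W\times\mathcal U$, the loss is quasiconvex and $G_w$-Lipschitz in $w$, and quasiconcave and $G_u$-Lipschitz in $u$. Loss calls satisfying (5) are available.

By Sion's theorem, $\min\phi=\max\chi=:\ell^\star$. The sets $\arg\min\phi$ and $\arg\max\chi$ are compact and convex, and their product is the set of saddle points. Let $w^\star$ and $u^\star$ be their points of least norm.

**Remark 2.** Descent-ascent can fail under Assumption 1 even after averaging. On $[-1,1]^2$, take $\ell=wu+(w_+u_+)^2$. It is convex in $w$ and monotone in $u$, and its only saddle point is the origin. The flow is $(\dot w,\dot u)=(1+2w_+u_+)(-u,w)$. Its interior orbits are circles, traversed faster in the first quadrant. Their time averages therefore converge to points other than the origin.

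**Theorem 1.** *Under Assumption 1, Algorithm 1 returns $\hat w\in\mathcal W$ with*

$$\phi(\hat w)\le\ell^\star+\varepsilon,\qquad\|\hat w\|\le\|w^\star\|$$

*after $O(A^2+B^2\log^3A)$ loss calls. Applied to $-\ell$ with the players exchanged, it returns $\hat u\in\mathcal U$ with $\chi(\hat u)\ge\ell^\star-\varepsilon$ and $\|\hat u\|\le\|u^\star\|$ after $O(B^2+A^2\log^3B)$ loss calls. The numbers of updates and of constraint calls are $O(\kappa^2)$ times these bounds.*

*The outputs $(w_k,u_k)$ for $\varepsilon_k=2^{-k}(G_wR+G_ur)$, $k\ge1$, satisfy*

$$\lim_{k\to\infty}w_k=w^\star,\qquad\lim_{k\to\infty}u_k=u^\star.$$

*The last pair completed within $K$ loss calls has*

$$\phi(w_k)-\chi(u_k)=O\big((G_wR+G_ur)K^{-1/2}\log^{3/2}K\big).$$

All proofs are in the supplementary material. The idea is as follows. During one period, no fixed perturbation can beat every model visited, because ascent would approach that perturbation for too many steps. By Sion's theorem, some convex combination of these models is then nearly robust. We do not know its weights, and we do not need them. The descent rule forces one of the 16 periods to stay inside a ball of half the radius, and the next round searches that ball.

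The abstract problem in [1] has an objective and a robust constraint. It is covered as well.

**Corollary 2.** *Let $f(x)$ and $g(x,u)$ satisfy Assumption 1. Suppose that the problem*

$$f^\star=\min\{f(x):x\in\mathcal W,\ g(x,u)\le0\text{ for all }u\in\mathcal U\}$$

*is feasible. Then $O(A^2\log A+B^2\log^3A)$ loss calls yield $(\hat x,\hat u)\in\mathcal W\times\mathcal U$ with*

$$f(\hat x)\le f^\star+\varepsilon,\qquad\max_ug(\hat x,u)\le\varepsilon,\qquad g(\hat x,\hat u)\ge\max_ug(\hat x,u)-\varepsilon.$$

*If the solution $x^\star$ and the maximizer $u^\star$ of $g(x^\star,\cdot)$ are unique, then $(\hat x,\hat u)\to(x^\star,u^\star)$ as $\varepsilon\to0$.*

### 4.2 Cutting-Plane Implementation

At high accuracy it is better to halve the dimension of the search region than its radius. The next theorem counts only loss calls. The sets are known, and computing centers of gravity is not charged.

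**Theorem 3.** *Under Assumption 1, a pair with $\phi(\hat w)-\chi(\hat u)\le2\varepsilon$ can be found with*

$$O\Big(\big(\min\{n,A^2\}+\min\{m,B^2\}\big)\log^4(nmAB)\Big)$$

*loss calls. Suppose that both sets are balls and that $\varepsilon$ is below a small absolute multiple of $\min\{G_wR,G_ur\}$. Then every deterministic method needs $\Omega(\min\{n,A^2\}+\min\{m,B^2\})$ calls, even on convex-concave losses.*

The lower bound is classical [24]. For convex-concave losses, so is the additive dependence on $n$ and $m$; see [25]. The theorem shows that passing to Sion's hypotheses costs at most logarithmic factors.

### 4.3 Stochastic Implementation

If every $\ell_i$ is convex-concave, Theorem 1 applies directly to (1). A sum of quasiconcave functions need not be quasiconcave, so individually quasiconcave losses require a further argument.

**Assumption 2.** We have $\mathcal W=\mathbb B(0,R)$, and each $\mathcal U^i$ satisfies (3). Each $\ell_i$ is continuous on $\mathbb R^n\times\mathcal U^i$, is convex in $w$, and satisfies Assumption 1 on $\mathbb B(0,7R)\times\mathcal U^i$. A call to $\ell_i$ there also returns a subgradient in $w$ of norm at most $G_w$.

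Write $\phi_i=\max_{u^i}\ell_i(\cdot,u^i)$, $\eta=R/(G_w\sqrt N)$ and $\delta=\varepsilon/3$. Adding a quadratic in $w$ to $\ell_i$ preserves quasiconcavity in $u^i$. Lemma 6 uses this and Theorem 1 to build a deterministic routine $\mathrm{Prox}(i,z)$. It returns $(x,a)$ such that

$$\phi_i(x)-\phi_i(y)\le\langle a,x-y\rangle+\delta-\frac\eta2\Big\|a-\frac{z-x}\eta\Big\|^2\quad\text{for all }y\in\mathbb R^n.\tag{8}$$

Below, $\Pi$ denotes projection onto the ball $\mathcal W$, which is a rescaling.

> **Algorithm 2.** Set $K=\lceil7\sqrt NG_wR/\varepsilon\rceil$, $b_0=0$ and $p_0^i=0$ for all $i$. For $k=0,\dots,K-1$:
>
> 1. Set $\bar p_k=\frac1N\sum_ip_k^i$ and $w_k=\Pi(b_k-\frac\eta2\bar p_k)$.
> 2. Draw $\xi_k$ uniformly from $\{1,\dots,N\}$, independently of the past. Compute $(x_k,a_k)=\mathrm{Prox}(\xi_k,w_k+\eta p_k^{\xi_k})$.
> 3. Set $b_{k+1}=\Pi\big(b_k-\frac\eta2(\bar p_k+a_k-p_k^{\xi_k})\big)$.
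> 4. Set $p_{k+1}^{\xi_k}=p_k^{\xi_k}+(w_k-x_k)/\eta$, leaving the other $p^i$ unchanged.
>
> Return $\hat w=\frac1K\sum_kw_k$.

This outer loop is in the style of Point-SAGA [26] and stochastic PDHG [27, 28]. It uses an optimistic step [29] and an error condition of the kind in [30].

**Theorem 4.** *Let Assumption 2 hold, let $F^\star=\min_{\mathcal W}F$, and let $\varepsilon\le G_wR/\sqrt N$. Algorithm 2 gives $\mathbb EF(\hat w)\le F^\star+\varepsilon$ using*

$$O\big((A^2+\sqrt NAB^2)\log^3(AB)\big)$$

*single-example calls. Within the same bound one obtains $\varepsilon$-maximizers $\hat u^i$ of all $\ell_i(\hat w,\cdot)$. If the minimizer of $F$ and its worst-case perturbations are unique, the outputs for $\varepsilon=2^{-k}$ converge to them almost surely and in mean.*

## 5. Complexity Comparison

Our results are theoretical, and we report no experiments. The table compares them with nesting, the best general approach we know for these classes.

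| Problem | Nested method | This paper |
|---|---|---|
| Problem (2), Assumption 1, dimension-free | $O(A^2B^2)$ | $\tilde O(A^2+B^2)$ |
| Problem (2), Assumption 1, dimensions $n,m$ | $\tilde O(nm)$ | $\tilde O(n+m)$ |
| Problem (1), Assumption 2, dimension-free | $O(A^2B^2)$ | $\tilde O(A^2+\sqrt NAB^2)$ |

The first two bounds are optimal up to logarithms. The third counts single-example calls and improves on nesting when $N\ll A^2$ and $B\gg1$. For convex-concave losses we claim no improvement over the known $\varepsilon^{-2}$ rate.

## 6. Conclusion

Concavity is not needed for the costs of training and attacking to add. Under Sion's hypotheses, a switching system converges to a saddle point at the convex-concave rate, up to logarithms, without projecting onto the uncertainty set. Two questions remain open. We do not know whether the logarithms in Theorem 1 are necessary, or whether the exponent three in Theorem 4 can be lowered to two. Like [1], our analysis does not cover general deep networks.

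## 7. Supplementary Material

### Analysis of One Round

**Lemma 5.** *Under Assumption 1, $\mathrm{Round}(z,\rho,c,\delta)$ has the following properties.*

*(a) It stops after $O(S)$ loss calls and $O(\kappa^2S)$ updates, where $S=1+(G_w\rho/\delta)^2+(G_ur/\delta)^2$.*

*(b) If some $y\in\mathcal W\cap\mathbb B(z,\rho)$ has $\phi(y)\le c$, the round succeeds. If moreover $z=0$, every model iterate has norm at most $\|y\|$.*

*(c) For a completed period, let $P$ be the convex hull of the models at its ascent steps. Then $P\subset\mathcal W$ and $\min_P\phi\le c+4\delta$.*

*(d) If the round succeeds, some $y\in\mathcal W$ satisfies*

$$\phi(y)\le c+4\delta,\qquad\|y-z^+\|\le\rho/2,\qquad\|y-z\|\le\|w^{(16)}-z\|.$$

*Proof.* We use two elementary facts, in which $e$ is a unit vector and $s\ge0$:

$$y\in H(x)\ \Rightarrow\ \|y-z\|^2\ge\|x-z\|^2+\|y-x\|^2,\tag{9}$$

$$\langle e,\bar u-u\rangle\ge s\ \Rightarrow\ \|u+se-\bar u\|^2\le\|u-\bar u\|^2-s^2.\tag{10}$$

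(a) A descent step with parameter $s$ moves $w$ by at least $s$ and stays in $H(w)$. By (9), it increases $\|w-z\|^2$ by at least $s^2$. Hence the third rule of (6) is used at most $4\rho^2/\alpha^2+1$ times, and the first at most $4\kappa^2\rho^2/\alpha^2+1$ times. There are at most $16T$ ascent steps.

After an ascent step from $u_t\in\mathcal U$, the perturbation is within $2\beta$ of $\bar u=(1-\beta/r)u_t$. By (4) and (10), each repair decreases the squared distance to $\bar u$ by at least $\beta^2/\kappa^2$. So at most $4\kappa^2$ repairs follow each ascent step. Only the last two rules call the loss, which proves (a).

(b) Put $\bar y=(1-\alpha/R)y\in\mathcal W$. Then $\|\bar y-y\|\le\alpha$, so

$$\phi(\bar y)\le c+\delta,\qquad\|\bar y-z\|\le2\rho.$$

The point $\bar y$ lies in the third halfspace of (7) at every descent step. For the first rule this is (4). For the third rule, $\ell(w,u)-\ell(\bar y,u)>\delta$, so (5) gives $\langle d,w-\bar y\rangle\ge\alpha$.

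We claim that $\bar y\in H(w)$ for every iterate $w$. Initially $H(z)=\mathbb R^n$. If the claim holds so far, then $\bar y$ belongs to the set (7). The optimality condition for the nearest point $w^+$ gives $\bar y\in H(w^+)$, and also $\|w^+-z\|\le\|\bar y-z\|\le2\rho$. Thus the round never fails. When $z=0$, we have $\|w^+\|\le\|\bar y\|\le\|y\|$.

(c) Let $(w_t,u_t)\in\mathcal W\times\mathcal U$, $1\le t\le T$, be the points at which the ascent steps of the period are taken. Suppose that some $u'\in\mathcal U$ has $\ell(w_t,u')>c+4\delta$ for every $t$. Then $\bar u=(1-\beta/r)u'$ satisfies

$$\ell(w_t,\bar u)>c+3\delta\ge\ell(w_t,u_t)+\delta.$$

By (5) and (10), each ascent step decreases $\|u-\bar u\|^2$ by at least $\beta^2$. Repairs do not increase this quantity, by (4) and (10), and descent steps leave it unchanged. Hence $T\beta^2\le\|u_1-\bar u\|^2\le4r^2$, contradicting the choice of $T$.

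It follows that $\max_{u\in\mathcal U}\min_{w\in P}\ell(w,u)\le c+4\delta$. Sion's theorem on $P\times\mathcal U$ gives (c).

(d) The 16 increments $\|w^{(j)}-z\|^2-\|w^{(j-1)}-z\|^2$ sum to at most $4\rho^2$. The selected one is therefore at most $\rho^2/4$. Every iterate $w$ of the selected period lies in $H(w^{(j-1)})$, and $\|w-z\|$ never decreases. By (9),

$$\|w-z^+\|^2\le\|w^{(j)}-z\|^2-\|w^{(j-1)}-z\|^2\le\rho^2/4.$$

Also $\|w-z\|\le\|w^{(16)}-z\|$. Both bounds pass to the convex hull of these iterates, so (c) gives the required point. ∎

### Convergence Proof of the Switching System

*Proof of Theorem 1.* **Step 1.** The initial interval contains $\ell^\star$, because $\chi(0)\le\ell^\star\le\phi(0)$. By Lemma 5(b), failure implies $\ell^\star>\underline c+\Delta/3$. By Lemma 5(c), success implies $\ell^\star\le\underline c+2\Delta/3$. So the interval always contains $\ell^\star$, and at the end

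$$\ell^\star\le\overline c\le\ell^\star+\varepsilon/4.$$

Since $\Delta\le G_wR+G_ur$, each round costs $O((G_w^2R^2+G_u^2r^2)/\Delta^2)$ loss calls. These bounds grow geometrically and sum to $O(A^2+B^2)$.

**Step 2.** Apply Lemma 5(b) with $y=w^\star$. The round succeeds and $R'\le\|w^\star\|$. By Lemma 5(d), $\mathcal W'$ contains a point with $\phi\le\overline c+\varepsilon/4$. If $R'=0$, that point is $0$ and we are done. Otherwise $\mathcal W'$ satisfies (3) with radius $R'$ and the same $\kappa$. A constraint call for $\mathcal W'$ needs a norm test and at most one call for $\mathcal W$. This step costs $O(A^2+B^2)$ loss calls.

**Step 3.** By induction, using Lemma 5(b) and (d), every round succeeds and $\mathcal W'\cap\mathbb B(z_j,2^{-j}R')$ contains a point with $\phi\le c_j$. We have $\sum_{j<J}\delta_j\le5\varepsilon/80$, so $c_J\le\ell^\star+3\varepsilon/4$. Since $\phi$ is $G_w$-Lipschitz,

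$$\phi(z_J)\le c_J+G_w2^{-J}R\le\ell^\star+\varepsilon.$$

Also $z_J\in\mathcal W'$, so $\|z_J\|\le\|w^\star\|$.

The two terms in $\delta_j$ give $G_w2^{-j}R'/\delta_j\le80A2^{-j/2}$ and $G_ur/\delta_j\le80BJ$. By Lemma 5(a), the number of loss calls is

$$O\Big(\sum_{j<J}(1+A^22^{-j}+B^2J^2)\Big)=O(A^2+B^2\log^3A).$$

Lemma 5(a) also bounds the updates, each of which makes at most two constraint calls.

**The perturbation and the limit.** The function $(u,w)\mapsto-\ell(w,u)$ satisfies Assumption 1, with directions $-e$ and $-d$. This gives $\hat u$.

Every cluster point of $(w_k)$ minimizes $\phi$ and has norm at most $\|w^\star\|$, so it equals $w^\star$. By compactness $w_k\to w^\star$, and likewise $u_k\to u^\star$. The first $k$ pairs cost $O(4^kk^3)$ loss calls, and the $k$th has gap at most $2\varepsilon_k$. This gives the stated rate. ∎

*Proof of Corollary 2.* For a real $s$, let $\ell_s=\max\{f-s,g\}$. It satisfies Assumption 1: take $d$ from a piece attaining the maximum, and take $e$ from $g$.

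We maintain an interval $[a,b]$ with $a\le f^\star$ and $\min_x\max_u\ell_b\le\varepsilon/4$. The interval with endpoints $f(0)\pm G_wR$ has these properties. At the midpoint $s$, run $\mathrm{Round}(0,R,0,\varepsilon/16)$ on $\ell_s$. On success, Lemma 5(c) allows us to set $b=s$. On failure, Lemma 5(b) gives $f^\star>s$, and we set $a=s$.

After $O(\log A)$ rounds, $b\le f^\star+\varepsilon/2$. Theorem 1 with accuracy $\varepsilon/4$ then gives $\hat x$ with $\max_u\ell_b(\hat x,u)\le\varepsilon/2$. This proves the first two inequalities.

For $\hat u$, apply the exchanged algorithm to $(w,u)\mapsto g(\hat x,u)$. This function does not depend on $w$, so we may take $G_w=\varepsilon/R$, and the cost is $O(B^2)$. Convergence follows from compactness, continuity and uniqueness. ∎

### Proof for the Cutting-Plane Implementation

*Proof of Theorem 3.* Put $\Lambda=\ln(nmAB)$. By Grünbaum's theorem [31], a halfspace whose boundary passes through the center of gravity of a convex body contains at most $2/3$ of its volume. We describe a replacement for each player's rule. Either or both may be used.

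**Replacing ascent.** At the start of each period set $C=\mathcal U$, and always let $u$ be the center of gravity of $C$. An ascent step intersects $C$ with $\{u':\langle e,u'-u\rangle\ge0\}$. Put

$$\tau=\min\{1,\delta/(G_ur)\},\qquad T=\lfloor3m\ln(1/\tau)\rfloor+1.$$

Suppose that $\ell(w_t,u')>c+4\delta$ at all ascent steps of a period. Then every point of $u'+\tau(\mathcal U-u')$ has loss above $c+2\delta$ at these models. By (5), none of these points is removed. This forces $(2/3)^T\ge\tau^m$, which is false. So Lemma 5(c) holds as before. Parts (b) and (d) use nothing else about the ascent rule.

**Replacing descent.** A round now takes a compact convex set $P\subset\mathcal W$ of affine dimension $k\ge1$. Start with $C'=P$, and always let $w$ be the center of gravity of $C'$. A descent step intersects $C'$ with $\{y:\langle d,w-y\rangle\ge0\}$. Put $\tau'=\min\{1,\delta/(G_wR)\}$. The round fails if a descent direction is orthogonal to $P-P$, or if there are more than $3k\ln(1/\tau')$ descent steps. It succeeds after $\lceil6\ln(1/\tau')\rceil+1$ periods.

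If $y\in P$ has $\phi(y)\le c$, then $\phi\le c+2\delta$ on $y+\tau'(P-y)$. By (5), this set satisfies every cut strictly. This excludes the first kind of failure, and Grünbaum's theorem excludes the second.

On success, some period contains at most $k/2$ descent steps. The models at its ascent steps therefore have a convex hull $P^+$ of dimension at most $k/2$. By Lemma 5(c), whose proof does not use the descent rule, $\min_{P^+}\phi\le c+4\delta$.

Run Step 1 of Algorithm 1 with such rounds on $P=\mathcal W$. Then start from $(P,c)=(\mathcal W,\overline c)$ and iterate $(P,c)\mapsto(P^+,c+4\delta)$ with $\delta=\varepsilon/(8(1+\log_2n))$. After at most $1+\log_2n$ rounds, $P$ is a single point, and it has $\phi\le\ell^\star+\varepsilon$.

**Counting.** Replace descent if $n<A^2$, and replace ascent if $m<B^2$. In every case there are $O(\Lambda)$ rounds, each with $O(\Lambda)$ periods and $\delta=\Omega(\varepsilon/\Lambda)$. Hence $T=O(\min\{m,B^2\}\Lambda^2)$. Descent steps use $O(\min\{n,A^2\}\Lambda^2)$ loss calls in total. This proves the upper bound for $\hat w$, and exchanging the players gives $\hat u$.

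**Lower bound.** Consider minimizing a convex $G$-Lipschitz function on a ball of radius $R$ in $\mathbb R^n$, to an accuracy $\varepsilon$ below a small multiple of $GR$. Every deterministic method needs $\Omega(\min\{n,(GR/\varepsilon)^2\})$ evaluations of the value and a subgradient [24]. Apply this to $\ell=f(w)$ and to $\ell=-f(u)$. In both cases, one such evaluation supplies a loss call. ∎

### Convergence Proof of the Stochastic Implementation

Write $G=G_w$. The hypotheses of Theorem 4 give $\eta G\le R$ and $\eta G^2\ge\varepsilon$.

**Lemma 6.** *For $\|z\|\le5R/2$, one can deterministically compute $(x,a)$ satisfying (8) and $\|x-z\|\le3\eta G/2$, using $O((A/\sqrt N+B^2)\log^3(AB))$ calls to $\ell_i$.*

*Proof.* Let $q(y)=\|y-z\|^2/(2\eta)$. Let $y^\star$ minimize $\phi_i+q$ on $\mathbb R^n$, with value $V$. The vector $(z-y^\star)/\eta$ is a subgradient of $\phi_i$ at $y^\star$, and the subgradients at $z$ have norm at most $G$. Monotonicity of the subdifferential gives $\|y^\star-z\|\le\eta G$.

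**A saddle point.** Put $y_0=z$, $\rho_j=2^{-j}\eta G$ and $\varepsilon_j=\rho_j^2/(8\eta)$. Suppose that $\|y_j-y^\star\|\le\rho_j$. Then

$$\mathbb B(y_j,2\rho_j)\subset\mathbb B(z,4\eta G)\subset\mathbb B(0,7R).$$

On the first ball, $\ell_i+q$ satisfies Assumption 1 with constants $5G$ and $G_u$. Apply Theorem 1 there, after a translation, with accuracy $\varepsilon_j$, and call the output $(y_{j+1},\hat u)$. Strong convexity gives $\|y_{j+1}-y^\star\|^2\le2\eta\varepsilon_j=\rho_{j+1}^2$, which continues the induction.

Stop after the first stage with $\varepsilon_j\le\delta/3$, and put $x=y_{j+1}$. Then $(\phi_i+q)(x)\le V+\delta/3$ and $\|x-z\|\le3\eta G/2$.

At stage $j$, the parameters of Theorem 1 are $A_j=2+80\cdot2^j$ and $B_j=2+G_ur/\varepsilon_j$. Since $\varepsilon_0\ge\varepsilon/8>\delta/3$, the last stage has $\varepsilon_j>\varepsilon/36$ and $4^j=O(A/\sqrt N)$. Summing the geometric series gives the stated cost.

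Let $\psi=\ell_i(\cdot,\hat u)$ for the last $\hat u$, and let $y'$ minimize $\psi+q$ on the last ball. Theorem 1 gives $(\psi+q)(y')\ge V-\varepsilon_j$, while $(\psi+q)(y^\star)\le V$. By strong convexity, $\|y'-y^\star\|\le\rho_j/2$. So $y'$ is interior to the ball and is a global minimizer. Hence

$$\mu:=\min_{\mathbb R^n}(\psi+q)\ge V-\delta/3.$$

**An affine minorant.** We average linearizations as in [32]. Let $l_0$ be a linearization of $\psi$ at $z$. Given $l_t$ with slope $a_t$, the function $l_t+q$ has its minimum $\mu_t$ at $\zeta_t=z-\eta a_t$. Let $l'_t$ be a linearization of $\psi$ at $\zeta_t$, and set

$$l_{t+1}=(1-\gamma_t)l_t+\gamma_tl'_t,\qquad\gamma_t=2/(t+2).$$

All slopes have norm at most $G$, and $l_t\le\psi\le\phi_i$. At $\zeta_t$, the quadratic $l_{t+1}+q$ has value at least $(1-\gamma_t)\mu_t+\gamma_t\mu$ and gradient of norm at most $2\gamma_tG$. Thus

$$\mu-\mu_{t+1}\le(1-\gamma_t)(\mu-\mu_t)+2\eta\gamma_t^2G^2.$$

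By induction, $\mu-\mu_t\le8\eta G^2/(t+2)$ for $t\ge1$. After $O(A/\sqrt N)$ calls we have an affine $l\le\phi_i$, with slope $a$, such that $\min(l+q)\ge V-2\delta/3$. Therefore

$$\delta\ge(\phi_i+q)(x)-\min(l+q)=\phi_i(x)-l(x)+\frac{\|x-z+\eta a\|^2}{2\eta}.$$

Together with $l(x)\le\phi_i(y)+\langle a,x-y\rangle$, this proves (8). ∎

*Proof of Theorem 4.* Each new value of $p^i$ equals $(z-x)/\eta$ for the corresponding call of Prox. By induction and Lemma 6, $\|p_k^i\|\le3G/2$ and $\|w_k+\eta p_k^i\|\le5R/2$ for all $i$ and $k$. So Lemma 6 always applies. Multiplying its cost by $K=O(\sqrt NA)$ gives the bound on calls.

Fix a minimizer $y$ of $F$ on $\mathcal W$. Put $s_k=(w_k-x_k)/\eta$ and

$$D=\sum_k\mathbb E\|a_k-p_k^{\xi_k}\|^2,\qquad Q=\sum_k\mathbb E\|s_k\|^2.$$

Inequality (8), with $x_k$ as the comparison point, gives $\|a_k-p_k^{\xi_k}-s_k\|^2\le2\delta/\eta$. Hence

$$Q\le2D+4K\delta/\eta.\tag{11}$$

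Now use (8) at $y$, substitute $x_k=w_k-\eta s_k$, and expand the square:

$$\phi_{\xi_k}(x_k)-\phi_{\xi_k}(y)\le\langle a_k,w_k-y\rangle+\delta-\frac\eta2\|a_k-p_k^{\xi_k}\|^2-\frac\eta2\big(\|p_{k+1}^{\xi_k}\|^2-\|p_k^{\xi_k}\|^2\big).\tag{12}$$

Let $g_k=\bar p_k+a_k-p_k^{\xi_k}$. The two projections and Young's inequality give

$$\begin{aligned}
\eta\langle g_k,b_{k+1}-y\rangle&\le\|b_k-y\|^2-\|b_{k+1}-y\|^2-\|b_k-b_{k+1}\|^2,\\
\eta\langle\bar p_k,w_k-b_{k+1}\rangle&\le\|b_k-b_{k+1}\|^2-\|w_k-b_{k+1}\|^2,\\
\eta\langle g_k-\bar p_k,w_k-b_{k+1}\rangle&\le\tfrac{\eta^2}4\|g_k-\bar p_k\|^2+\|w_k-b_{k+1}\|^2.
\end{aligned}$$

Adding these and summing over $k$ yields $\sum_k\mathbb E\langle g_k,w_k-y\rangle\le R^2/\eta+\eta D/4$. Given the past, $w_k$ is fixed and $g_k-a_k$ has mean zero. Summing (12) therefore gives

$$\sum_k\mathbb E\phi_{\xi_k}(x_k)-KF^\star\le\frac{R^2}\eta-\frac{\eta D}4-\frac\eta2\sum_i\mathbb E\|p_K^i\|^2+K\delta.\tag{13}$$

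Let $x_k^i$ and $s_k^i$ be the values that $x_k$ and $s_k$ would take if $\xi_k=i$. They are determined by the past. Comparing $\hat w$ with $\frac1K\sum_kx_k^i$, and using convexity and the Lipschitz bound, we get

$$K\,\mathbb EF(\hat w)\le\sum_k\mathbb E\phi_{\xi_k}(x_k)+\frac{\eta G}N\sum_i\mathbb E\Big\|\sum_ks_k^i\Big\|.\tag{14}$$

Write $\sum_ks_k^i=Np_K^i+M^i$, where $M^i=\sum_k(1-N\mathbf 1_{\{\xi_k=i\}})s_k^i$. The terms of $M^i$ are martingale differences, so $\frac1N\sum_i\mathbb E\|M^i\|^2=(N-1)Q$. The last term of (14) is thus at most

$$\eta G\sum_i\mathbb E\|p_K^i\|+\eta G\sqrt{NQ}\le\frac\eta2\sum_i\mathbb E\|p_K^i\|^2+\frac52\eta NG^2+\frac{\eta Q}8.$$

Combining this with (11), (13) and (14) gives

$$\mathbb EF(\hat w)-F^\star\le\frac{R^2/\eta+\frac52\eta NG^2}{K}+\frac{3\delta}2=\frac{7\sqrt NGR}{2K}+\frac\varepsilon2\le\varepsilon.$$

As in Corollary 2, the perturbations $\hat u^i$ cost $O(NB^2)$ further calls. This is within the bound because $\sqrt N\le A$.

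Along $\varepsilon=2^{-k}$, the expected errors are summable, so $F(\hat w)\to F^\star$ almost surely. Compactness, continuity and uniqueness give almost sure convergence of $\hat w$ and of every $\hat u^i$. All outputs are bounded, so they also converge in mean. ∎
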